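\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\LOCC}{\mathsf{LOCC}}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}

\title{Distributed inner product estimation by counting collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties hold copies of unknown $n$-qubit states $\ket\psi$ and $\ket\phi$ and want $|\langle\phi|\psi\rangle|^2$ to constant accuracy. Arunachalam and Schatzki proved that with $\Theta(q)$ qubits of communication, and free classical communication, the number of copies required is $\Theta(\sqrt{2^{n-q}})$. We give a short, self-contained proof in which both bounds are birthday estimates. The lower bound is read off from the matrix entries of one partial transpose, and does not assume the case $q=0$ due to Anshu, Landau and Liu. The upper bound is the mean and second moment of a signed collision count. It needs no concentration of measure and holds for every $q$. As a supplement, we shorten and sharpen the known bounds for estimating $|\langle\phi|M|\psi\rangle|^2$ with $M$ Hermitian.
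\end{abstract}

\section{Introduction}

The swap test, used by Buhrman, Cleve, Watrous and de Wolf for quantum fingerprinting~\cite{BCWW01}, turns one copy each of $\ket\psi$ and $\ket\phi$ into a random sign with mean $|\langle\phi|\psi\rangle|^2$. It requires the two states to be in one place. In \emph{distributed inner product estimation} they are not: Alice holds the copies of $\ket\psi$ and Bob holds those of $\ket\phi$, as happens when two quantum devices are checked against each other~\cite{EVB20}.

For $n$-qubit states there are two extremes. $(i)$ If whole copies can be sent, $O(1)$ copies suffice. $(ii)$ With only local operations and classical communication ($\LOCC$), Anshu, Landau and Liu~\cite{ALL22} showed that the answer is $\Theta(\sqrt{2^n})$. Arunachalam and Schatzki~\cite{AS25} found the trade-off between the two. Their answer, $\sqrt{2^{n-q}}$, is the birthday threshold for $2^{n-q}$ bins, but its proof rests on optimal cloning, robustness of entanglement and a Johnson--Lindenstrauss lemma. We show that counting collisions is enough.

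\subsection{Results}

Our main result is a new proof of the following theorem.

\begin{theorem}[Informal; see~{\cite[Theorem 1.1]{AS25}}]\label{thm:main}
Fix an accuracy $0<\eps<1/2$ and let $0\le q\le n$. With $\LOCC$ and $q$ qubits of interactive communication, estimating $|\langle\phi|\psi\rangle|^2$ for $n$-qubit states takes at least $\sqrt{2^{n-q}/3}$ copies. With $\LOCC$ and $O(q)$ qubits of communication, $O(\sqrt{2^{n-q}})$ copies are enough.
\end{theorem}

The whole proof is in Sections~\ref{sec:lb} and~\ref{sec:ub}. It removes the hypothesis $2^q=\Omega(n)$ under which the protocol of~\cite{AS25} was analyzed. Section~\ref{sec:eps} recovers the $\eps$-dependent versions of both bounds.

Section~\ref{sec:M}, which is not needed for Theorem~\ref{thm:main}, treats the second result of~\cite{AS25}. For Hermitian $M$, let $M_\eps$ be obtained by setting to zero all eigenvalues of modulus less than $\eps/2$.

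\begin{theorem}[Informal]\label{thm:Minformal}
Let $\|M\|=1$ and $K=\max\{1/\eps^2,\|M_\eps\|_2/\eps\}$. Under $\LOCC$, $O(K)$ copies suffice to estimate $|\langle\phi|M|\psi\rangle|^2$ to accuracy $\eps$, and accuracy $\eps/80$ requires $\Omega(K)$ copies.
\end{theorem}

The lower bound of~\cite{AS25}, also proved for accuracy a small constant times $\eps$, has $\|M_\eps\|_2/\sqrt\eps$ in place of $\|M_\eps\|_2/\eps$.

\paragraph{Proof sketch.}
The lower bound in~\cite{AS25} imports three results. A volume formula reduces estimation to telling equal Haar states from independent ones. The robustness of a maximally entangled state~\cite{VT99} removes the quantum communication. The theorem of~\cite{ALL22}, which relies on Chiribella's relation between measure-and-prepare channels and cloning~\cite{Chi11}, does the rest.

We use none of these. Bob gets a uniform superposition with random phases, and Alice gets the same state after a fixed diagonal unitary. By choosing that unitary we make the overlap exactly $1$ or exactly $0$. After a partial transpose, the unitary affects only the rows and columns in which Alice's and Bob's basis strings share a symbol. These have total weight at most $k^2/2^n$ for $k$ copies, and $q$ shared ebits multiply the resulting bias bound by at most $2^q$.

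For the upper bound we keep the measurement of~\cite{AS25}: both parties project their copies onto random subspaces, and a pair that lands in the same subspace is swap-tested. The analysis in~\cite{AS25} shows that every subspace nearly preserves the overlap, following Sen~\cite{Sen18}, and that a collision is likely. We instead multiply the outcome of one swap test by the number of collisions. All normalizations then cancel, the mean is exactly affine in the overlap, and neither claim is needed.

\subsection{Related works and open questions}

Bounding $\LOCC$ bias by a partial transpose is a standard method from data hiding~\cite{DLT02,Har23}. The trace norm by which we charge for shared entanglement is the one behind the negativity of Vidal and Werner~\cite{VW02}.

The closest precedent for our lower bound is by Ananth, Gulati and Lin~\cite{AGL24}, who use the partial transpose on equal versus independent Haar states, with $q=0$. They expand in the type basis, condition away collisions, and bound the remaining trace norm by a spectral computation. A later proof of theirs~\cite{AGL25} compares sums of permutation operators on separable measurements. Akresh and Beckey~\cite{AB26} give elementary partial-transpose bounds for purity and product testing. They transpose one copy at a time, so their argument does not cover a party who measures $k$ copies jointly. Random phase states are a familiar substitute for Haar states~\cite{JLS18}, and our Lemma~\ref{lem:birthday} is related to the known fact that the conjugate of a random state looks like an independent state (see, e.g.,~\cite{TWZ25}). What we add is a pair of ensembles with deterministic overlaps whose partial transposes agree \emph{exactly} outside the collision block, so that no spectrum or permutation sum has to be estimated.

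For $q=0$ our estimator is the collision estimator of~\cite{EVB20,ALL22}. Gong, Haferkamp, Ye and Zhang~\cite{GHYZ24} use a swap test on $q$ of the qubits, one pair of copies at a time, and need $O(2^{n-q})$ copies. Our signed count combines the two ideas.

\paragraph{An open question.}
As in~\cite{AS25}, the protocol sends a constant number of $q$-qubit messages, whereas the lower bound charges for all qubits sent. We do not determine the sample complexity when the total is exactly $q$.

\section{Preliminaries}

\subsection{Quantum States and Measurements}

States live in $\C^d$ with $d\ge2$, and $\psi$ denotes $\ketbra\psi\psi$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\T$ is the unit circle. A protocol \emph{estimates} a quantity \emph{to accuracy $\eps$} if, on every input, its output is within $\eps$ of that quantity with probability at least $2/3$.

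The \emph{partial transpose} on Bob's registers is defined in the computational basis by
\[
\bra{x,y}X^\Gamma\ket{x',y'}=\bra{x,y'}X\ket{x',y}.
\]
It only moves matrix entries, and satisfies $\|X^\Gamma\|_2=\|X\|_2$ and $\Tr[X^\Gamma Y^\Gamma]=\Tr[XY]$. An operator is \emph{separable} if it is a sum of terms $A\otimes B$ with $A,B\succeq0$. Its partial transpose is then positive semidefinite. If an $\LOCC$ protocol ends by accepting or rejecting, both elements of its POVM $\{E,\id-E\}$ are separable, since each transcript contributes a product operator~\cite{CLM14}. Hence
\begin{equation}\label{eq:ppt}
0\preceq E^\Gamma\preceq\id .
\end{equation}

\subsection{Subroutines}

The \emph{swap test} on states $\psi,\phi$ outputs a sign $\pm1$ with mean $\Tr[\psi\phi]$.

A \emph{$D$-assisted protocol} is an $\LOCC$ protocol in which the parties also share a fixed state $\sigma$ on $\C^D\otimes\C^D$. Teleportation~\cite{BBC93} replaces each qubit sent, in either direction, by one ebit. So a protocol with $q$ qubits of interactive communication can be simulated by a $2^q$-assisted one.

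Only the upper bounds use the Haar measure, through the following standard formula.

\begin{fact}[Haar moments, see~\cite{Har13}]\label{fact:haar}
For a Haar random state $\ket\chi\in\C^d$, the operator $\E[\chi^{\otimes r}]$ is the projector onto the symmetric subspace divided by its dimension $\binom{d+r-1}{r}$.
\end{fact}

Take the trace against $P^{\otimes r}$ for a projector $P$ of rank $D$, and move the randomness from the state to the projector. For a fixed $\ket\psi$ and a uniformly random $P$ of rank $D$, this gives
\begin{equation}\label{eq:beta}
\E\big[\Tr[P\psi]^r\big]=\prod_{j=0}^{r-1}\frac{D+j}{d+j}\le r!\,\Big(\frac Dd\Big)^r .
\end{equation}

\section{Estimating Inner Product}

Theorem~\ref{thm:main} is the case $d=2^n$, $D=2^q$ of the next two statements. They contain Theorems 3.1 and 3.2 of~\cite{AS25}.\footnote{In those two theorems the letter $q$ stands for our $D$. The first says ``$q$-qubit'', but its resource state is defined to have local dimension $q$, and this is the reading that agrees with Theorem 1.1 of that paper.}

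\begin{theorem}\label{thm:lb}
A $D$-assisted protocol that estimates $|\langle\phi|\psi\rangle|^2$ to accuracy $\eps<1/2$ from $k$ copies each of $\ket\psi,\ket\phi\in\C^d$ has $k\ge\sqrt{d/(3D)}$.
\end{theorem}

\begin{theorem}\label{thm:ub}
For all $1\le D\le d$ and $0<\eps<1$, one can estimate $|\langle\phi|\psi\rangle|^2$ to accuracy $\eps$ with $O(\sqrt{d/D}/\eps^2)$ copies, $\LOCC$, and $O(1/\eps^2)$ quantum messages of dimension $D$.
\end{theorem}

\subsection{Lower bound in main theorem}\label{sec:lb}

We first account for the shared entanglement.

\begin{lemma}\label{lem:bias}
The probabilities with which a $D$-assisted protocol accepts two bipartite states $\rho$ and $\tau$ differ by at most $\frac D2\|\rho^\Gamma-\tau^\Gamma\|_1$.
\end{lemma}

\begin{proof}
Since $\Delta=\rho-\tau$ is traceless, the difference is
\[
\big|\Tr[(E-\tfrac12\id)(\Delta\otimes\sigma)]\big|
=\big|\Tr[(E^\Gamma-\tfrac12\id)(\Delta^\Gamma\otimes\sigma^\Gamma)]\big|
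\le\tfrac12\|\Delta^\Gamma\|_1\|\sigma^\Gamma\|_1,
\]
by~\eqref{eq:ppt}. As $\sigma^\Gamma$ is a $D^2\times D^2$ matrix, $\|\sigma^\Gamma\|_1\le D\|\sigma^\Gamma\|_2=D\|\sigma\|_2\le D$.
\end{proof}

We now define the hard inputs. For $t,z\in\T^d$, write $tz$ for the entrywise product and put
\[
\ket{\psi_z}=\frac1{\sqrt d}\sum_{j=0}^{d-1}z_j\ket j,
\qquad
\rho_t=\E_z\big[\psi_{tz}^{\otimes k}\otimes\psi_z^{\otimes k}\big],
\]
where $z$ is uniform on $\T^d$. The inner product $\langle\psi_z|\psi_{tz}\rangle=\frac1d\sum_jt_j$ does not depend on $z$.

\begin{lemma}\label{lem:birthday}
For all $s,t\in\T^d$ we have $\|\rho_s^\Gamma-\rho_t^\Gamma\|_1\le2k^2/d$.
\end{lemma}

\begin{proof}
For a string $x\in\{0,\dots,d-1\}^k$ write $z_x=z_{x_1}\cdots z_{x_k}$, and likewise $t_x$. Then
\begin{equation}\label{eq:entry}
\bra{x,y}\rho_t^\Gamma\ket{x',y'}=d^{-2k}\;t_x\overline{t_{x'}}\;\E_z\big[z_xz_{y'}\overline{z_{x'}z_y}\big].
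\end{equation}
The expectation vanishes unless the concatenation $xy'$ is a rearrangement of $x'y$.

Say that $(x,y)$ \emph{collides} if $x$ and $y$ have a symbol in common. Suppose it does not, and that the entry~\eqref{eq:entry} is nonzero. Every symbol of $x$ is absent from $y$, so it occurs in $x'$ at least as often as in $x$. The two strings have the same length, so $x'$ is a rearrangement of $x$ and $t_x\overline{t_{x'}}=1$. Thus the non-colliding rows of $\rho_t^\Gamma$ do not depend on $t$. Since $\rho_t^\Gamma$ is Hermitian, neither do the non-colliding columns. With $\Pi$ the projector onto the colliding basis vectors, this says
\[
\rho_s^\Gamma-\rho_t^\Gamma=\Pi\rho_s^\Gamma\Pi-\Pi\rho_t^\Gamma\Pi .
\]
Both $\Pi\rho_s^\Gamma\Pi$ and $\Pi\rho_t^\Gamma\Pi$ are positive semidefinite, because $\rho_s$ and $\rho_t$ are separable. The diagonal entries in~\eqref{eq:entry} equal $d^{-2k}$, so the trace of each is the probability that a uniform pair $(x,y)$ collides. This is at most $k^2/d$.
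\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $s_j=1$ and $t_j=e^{2\pi\mathrm ij/d}$. The overlap is always $1$ in the ensemble defining $\rho_s$, and always $0$ in the one defining $\rho_t$. Accept when the estimate exceeds $1/2$. Then $\rho_s$ is accepted with probability at least $2/3$ and $\rho_t$ with probability at most $1/3$. The two lemmas give $1/3\le Dk^2/d$.
\end{proof}

\subsection{Upper bound in main theorem}\label{sec:ub}

Padding the states with zeros, which at most doubles $d$, we may assume that $N=d/D$ is an integer. Put $m=\lceil\sqrt N\rceil$ and $\mu=m^2/N\ge1$. Figure~\ref{fig:round} describes one round of the protocol.

\begin{figure}[ht]
\begin{tcolorbox}
\textbf{Input}: Alice holds $\ket\psi^{\otimes m}$ and Bob holds $\ket\phi^{\otimes m}$.\\
\textbf{Output}: an integer $Z$.
\begin{enumerate}
\item The parties agree on a Haar random basis of $\C^d$ and split it into $N$ groups of $D$ vectors. Let $P_1,\dots,P_N$ project onto the spans of the groups.
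\item They measure each copy with $\{P_i\}$ and announce the outcomes, $\ell_1,\dots,\ell_m$ for Alice and $\ell'_1,\dots,\ell'_m$ for Bob. Let $C$ be the number of pairs $(a,b)$ with $\ell_a=\ell'_b$.
\item If $C=0$, they output $Z=0$. Otherwise they pick one such pair uniformly. Alice sends her $a$th copy, which now lies in a known $D$-dimensional subspace. Bob swap-tests it against his $b$th copy, gets $\xi=\pm1$, and outputs $Z=\xi C$.
\end{enumerate}
\end{tcolorbox}
\caption{The signed collision count. At most one $D$-dimensional message is sent.}
\label{fig:round}
\end{figure}

\begin{lemma}\label{lem:mean}
$\E[Z]=\mu\,(\alpha|\langle\phi|\psi\rangle|^2+\beta)$, where $\alpha\ge2/3$ and $\beta$ depend only on $d$ and $N$.
\end{lemma}

\begin{proof}
Fix the projectors. A given pair $(a,b)$ has $\ell_a=\ell'_b=i$ with probability $\Tr[P_i\psi]\Tr[P_i\phi]$. In that case it is picked with probability $1/C$ and weighted by $C$, and its swap test has mean $\Tr[P_i\psi P_i\phi]/(\Tr[P_i\psi]\Tr[P_i\phi])$. Multiplying, summing over $a,b,i$ and averaging over the projectors,
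\[
\E[Z]=m^2\sum_{i=1}^N\E\,\Tr[P_i\psi P_i\phi]=\mu\,\Tr[R\phi],
\qquad\text{where } R=N^2\,\E[P_1\psi P_1].
\]
By Haar invariance, $R$ commutes with every unitary that commutes with $\psi$. So $R=\alpha\psi+\beta\id$. The cases $r=1,2$ of~\eqref{eq:beta} give
\[
\alpha+d\beta=\Tr[R]=N,\qquad \alpha+\beta=\Tr[R\psi]=\frac{d+N}{d+1}.
\]
These determine $\alpha$ and $\beta$, and $\alpha=\frac{d^2-N}{d^2-1}\ge\frac d{d+1}\ge\frac23$.
\end{proof}

\begin{lemma}\label{lem:second}
$\E[Z^2]\le48\mu^2$.
\end{lemma}

\begin{proof}
We have $Z^2=C^2$. If the $2m$ outcomes were independent and uniform, the $m^2$ events $\ell_a=\ell'_b$ would be pairwise independent with probability $1/N$ each. We would then have $\E[C^2]\le\mu+\mu^2\le2\mu^2$.

The true outcomes are independent given the projectors. So the probability that $r\le4$ of them take prescribed values is the expectation of a product of $r$ factors, each of the form $\Tr[P_i\psi]$ or $\Tr[P_i\phi]$. By H\"older's inequality and~\eqref{eq:beta} this is at most $24/N^r$, which is $24$ times its value in the uniform case. Since $C^2$ is a sum of indicators that each involve at most four outcomes, $\E[C^2]\le24\cdot2\mu^2$.
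\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By the two lemmas, $(Z/\mu-\beta)/\alpha$ has mean $|\langle\phi|\psi\rangle|^2$ and variance at most $48/\alpha^2\le108$. Average it over $\lceil324/\eps^2\rceil$ independent rounds and apply Chebyshev's inequality. Each round uses $m=O(\sqrt{d/D})$ copies and at most one message.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Bounds Depending on \texorpdfstring{$\eps$}{epsilon}}\label{sec:eps}

Theorem~\ref{thm:ub} already gives~\cite[Theorem 3.8]{AS25}, without the hypothesis $D=\Omega(\eps^{-2}\log d)$. The accompanying lower bound~\cite[Theorem 3.7]{AS25} is the following.

\begin{theorem}\label{thm:lbeps}
A protocol as in Theorem~\ref{thm:lb} has $k=\Omega(\max\{1/\eps^2,\sqrt{d/D}/\eps\})$.
\end{theorem}

We borrow two devices from~\cite{ALL22}: a two-point argument, and a heavy basis vector with a random relative phase. The lemma includes a matrix $M$ so that it also serves Section~\ref{sec:M}.

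\begin{lemma}\label{lem:eps}
Let $\eps\le1/40$ and let $M=\mathrm{diag}(1,\lambda_1,\dots,\lambda_{d-1})$ be real. Suppose a $D$-assisted protocol estimates $|\langle\phi|M|\psi\rangle|^2$ to accuracy $\eps$ from $k$ copies.
\begin{enumerate}
\item[(a)] We have $k\ge1/(144\eps^2)$.
\item[(b)] Let $(p_0,\dots,p_{d-1})$ be a probability vector with $p_0\ge1/2$. If there are $s_j,t_j\in\T$ with $\sum_{j\ge1}p_j\lambda_js_j=20\eps$ and $\sum_{j\ge1}p_j\lambda_jt_j=0$, then $5Dk^2\sum_{j\ge1}p_j^2\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give Bob $\ket0$, and give Alice one of the two states $\sqrt{1/2\pm2\eps}\ket0+\sqrt{1/2\mp2\eps}\ket1$. The target values are $1/2\pm2\eps$, so the two inputs must have trace distance at least $1/3$. That distance is $\sqrt{1-(1-16\eps^2)^k}\le4\eps\sqrt k$.

(b) Redefine $\ket{\psi_z}=\sum_j\sqrt{p_j}\,z_j\ket j$. Put $s_0=t_0=e^{\mathrm i\theta}$, and average $\rho_s$ and $\rho_t$ over a uniform angle $\theta$ as well. In~\eqref{eq:entry} the factor $d^{-2k}$ becomes $\sqrt{p_xp_yp_{x'}p_{y'}}$, and the average over $\theta$ kills the entry unless $0$ occurs equally often in $x$ and $x'$. So the proof of Lemma~\ref{lem:birthday} applies with ``collides'' now meaning that $x$ and $y$ share a \emph{nonzero} symbol. The diagonal entries are $p_xp_y$, and we get
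\begin{equation}\label{eq:weighted}
\|\rho_s^\Gamma-\rho_t^\Gamma\|_1\le2k^2\sum_{j\ge1}p_j^2 .
\end{equation}

Let $\delta=20\eps\le1/2$. The target value is $p_0^2$ for $t$, and $p_0^2+\delta^2+2p_0\delta\cos\theta$ for $s$. These are within $2\eps$ of each other only if $|\cos\theta+\delta/(2p_0)|\le1/10$. That confines $\cos\theta$ to an interval of length $1/5$ inside $[-3/5,3/5]$, where its density is below $1/2$, so it has probability at most $1/10$. Accept when the estimate is within $\eps$ of $p_0^2$. The acceptance probabilities differ by at least $\frac23-\frac13-\frac1{10}>\frac15$. Now apply Lemma~\ref{lem:bias} and~\eqref{eq:weighted}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbeps}]
For $\eps>1/40$ use Theorem~\ref{thm:lb}, which also forces $k\ge1$. Otherwise take $M=\id$. Part (a) gives the first term, which dominates when $d=2$. For $d\ge3$ apply part (b) with $p_j=20\eps/(d-1)$, $s_j=1$ and $t_j=e^{2\pi\mathrm ij/(d-1)}$ for $j\ge1$.
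\end{proof}

\section{Generalized Distributed Inner Product Estimation}\label{sec:M}

As in~\cite{AS25}, let $M$ be Hermitian and normalized so that $\|M\|=1$.

\begin{theorem}\label{thm:M}
Let $0<\eps\le1$. An $\LOCC$ protocol estimates $|\langle\phi|M|\psi\rangle|^2$ to accuracy $\eps$ whenever $k\ge\max\{160/\eps^2,\,9\|M_\eps\|_2/\eps\}$. Every $\LOCC$ protocol with accuracy $\eps/80$ has $k=\Omega(\max\{1/\eps^2,\|M_\eps\|_2/\eps\})$.
\end{theorem}

\subsection{Upper Bound}

Write $L=M_\eps$. As observed in~\cite{AS25}, replacing $M$ by $L$ moves the target by at most $\eps/2$. Indeed, the target is $\bra{\phi,\psi}M\otimes M\ket{\psi,\phi}$, and every eigenvalue of $M\otimes M-L\otimes L$ has modulus at most $\eps/2$. So it suffices to estimate $g=\Tr[L\psi L\phi]$ to accuracy $\eps/2$.

Like~\cite{ALL22,AS25}, we measure with the uniform POVM on the symmetric subspace, and like~\cite{GPS22} we form an unbiased estimate of each state. The calculation becomes short if the outcome is given a Gaussian length, because its coordinates are then independent. Alice measures $\ket\psi^{\otimes k}$ with the elements
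\[
\frac1{k!}\,\ketbra uu^{\otimes k}\;\pi^{-d}e^{-\|u\|^2}\,du,\qquad u\in\C^d .
\]
By Fact~\ref{fact:haar} they integrate to a multiple of the symmetric projector. The multiple is $1$, since a standard complex Gaussian has $2k$th absolute moment $k!$. She sets $X=(\ketbra uu-\id)/k$. Bob obtains $Y$ from $\ket\phi^{\otimes k}$ in the same way, and they output $W=\Tr[LXLY]$.

\begin{lemma}\label{lem:gauss}
Let $\hat\psi=\psi+\id/k$. Then $\E[X]=\psi$, and $\E|\Tr[AX]|^2\le\Tr[A\hat\psi A^\dagger\hat\psi]$ for every matrix $A$.
\end{lemma}

\begin{proof}
In an orthonormal basis with first vector $\ket\psi$, the outcome has density proportional to $|u_1|^{2k}e^{-\|u\|^2}$. So the $u_i$ are independent and rotation invariant. Each $|u_i|^2$ is a Gamma variable with mean and variance $\kappa_i$, where $\kappa_1=k+1$ and $\kappa_i=1$ otherwise. This gives $\E[X]=\psi$ and $\E|X_{ij}|^2\le\kappa_i\kappa_j/k^2$. (Equality holds except for $\E[X_{11}^2]=(k^2+k+1)/k^2$.)

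Distinct entries of $X$ are orthogonal in mean square. This follows from rotation invariance if one of them is off the diagonal, and from independence otherwise, since only $X_{11}$ has nonzero mean. Hence $\E|\Tr[AX]|^2\le\sum_{i,j}|A_{ji}|^2\kappa_i\kappa_j/k^2$. This is the claim, as $\hat\psi=\mathrm{diag}(\kappa_i/k)$.
\end{proof}

By independence, $\E[W]=g$. Write $B=L\hat\psi L=\sum_i\ketbra{b_i}{b_i}$ and $\hat\phi=\phi+\id/k$. Apply the lemma to $X$ with $A=LYL$, and then to $Y$ with $A=\ketbra{b_j}{b_i}$:
\[
\E[W^2]\le\E\,\Tr[YBYB]=\sum_{i,j}\E\,|\bra{b_i}Y\ket{b_j}|^2\le\Tr[B\hat\phi]^2\le(g+\eta)^2,
\qquad \eta=\frac2k+\frac{\|L\|_2^2}{k^2}.
\]
For the stated $k$ we have $\eta\le\eps^2/40$, so $\Var(W)\le2\eta+\eta^2\le\eps^2/12$. By Chebyshev's inequality, $|W-g|\le\eps/2$ with probability at least $2/3$. \qed

\subsection{Lower Bound}

After a change of basis, and of sign if necessary, $M=\mathrm{diag}(1,\lambda_1,\dots,\lambda_{d-1})$. We use Lemma~\ref{lem:eps} with $D=1$ and accuracy $\eps/80$. Let
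\[
J=\{j\ge1:|\lambda_j|\ge\eps/2\},\qquad S=\sum_{j\in J}\lambda_j^2=\|M_\eps\|_2^2-1 .
\]
Part (a) gives $k=\Omega(1/\eps^2)$, which is all we need if $S<2$.

Suppose $S\ge2$. Put $p_j=\eps|\lambda_j|/(4S)$ for $j\in J$, and give all remaining weight to $p_0$. Since $p_j\le\lambda_j^2/(2S)$ on $J$, we have $p_0\ge1/2$. The numbers $p_j|\lambda_j|$, $j\in J$, sum to $\eps/4=20\cdot\eps/80$, so we may take $s_j=\mathrm{sign}(\lambda_j)$ on $J$. None of these numbers exceeds half of their sum, because $\lambda_j^2\le1\le S/2$. They are therefore the side lengths of a closed, possibly degenerate, plane polygon. The directions of its sides, multiplied by $s_j$, serve as the $t_j$. Part (b) gives $5k^2\eps^2/(16S)\ge1$, and so $k=\Omega(\|M_\eps\|_2/\eps)$. \qed

\end{document}
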